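\documentclass[12pt]{article}
\usepackage{amsfonts, amssymb, amsthm, amsmath}
\usepackage{enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\vp}{{\mathbf p}}
\newcommand{\vx}{{\mathbf x}}
\newcommand{\vy}{{\mathbf y}}
\newcommand{\vv}{{\mathbf v}}
\newcommand{\ve}{{\mathbf e}}

\begin{document}

\title{Convergence bounds for monotone inhomogeneous Markov chains with bounded intensities: a proof without the logarithmic norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.}
Zeifman, Korotysheva, Satin, Razumchik, Korolev and Kiseleva bounded from above and below a weighted distance between two distributions of an inhomogeneous Markov chain on $\{0,1,2,\dots\}$. Their theorem applies to stochastically monotone chains with bounded intensities, provided that an explicit contraction rate has infinite integral. We give a short, self-contained proof of the whole theorem, weak ergodicity included. It consists in estimating the uniformization series and the backward Picard series term by term. No logarithmic norm, differential equation in a weighted space or differential inequality is needed. The constant in the total variation bound improves from $4$ to $2$.

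\section{Introduction}

The length of a Markovian queue with time-dependent intensities is an inhomogeneous Markov chain on $\mathcal X=\{0,1,2,\dots\}$. Its distribution is rarely known explicitly, so it is useful to know how fast the initial condition is forgotten. Theorem~1 of Zeifman et al.\ \cite{Source} (see also \cite{Z2018}) answers this question by two-sided bounds in a weighted norm. It is applied there to queues with
\begin{enumerate}[I.]
\item single arrivals and single services, both state-dependent;
\item batch arrivals and state-dependent single services;
\item state-dependent single arrivals and batch services;
\item batch arrivals and batch services.
\end{enumerate}
The subject of this note is a simpler proof of that theorem.

The argument of \cite{Source} follows a method developed for birth-death processes in \cite{Z1991,Z1995,GZ2004}. State $0$ is eliminated, and the remaining system is treated as a differential equation in a weighted Banach space. Three general results are then invoked: the estimate of the Cauchy operator by the logarithmic norm, the formula for that norm in $l_1$, and the preservation of positivity by systems with non-negative off-diagonal coefficients. A separate differential inequality gives the lower bound for ordered initial conditions. The later account \cite{Z2020} also uses the logarithmic norm for this theorem.

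Parts of the theorem have other proofs. The closest to ours is due to Zeifman and Korolev \cite{ZK2015}. For a \emph{finite} chain they obtain the upper bound and the ordered lower bound from preservation of positivity by differentiating the norm; for countable chains they refer to the logarithmic norm. For homogeneous birth-death processes the upper bound is a Wasserstein contraction, proved by coupling in \cite{Chen} and by intertwining in \cite{CJ}.

Our proof has two steps. First we expand a difference of distributions in differences of neighbouring point masses. This shows how one step of the uniformized chain changes the weighted norm, and it also gives both norm comparisons that the theorem requires. Then we expand the solution in a series of products of such steps, and take norms. The series converges in the ordinary $l_1$-norm, and the weights are applied only afterwards, through Tonelli's theorem. Hence we need not know in advance that the weighted norm of the solution is finite or differentiable, or that the flow preserves order.

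The tools are classical. Uniformization is due to Jensen \cite{Jensen}; for inhomogeneous chains see van Dijk \cite{vanDijk}. Keilson and Kester \cite{KK} combined it with the tail-sum transformation to study the monotone chains of Daley \cite{Daley}. Reduction to neighbouring states is the idea of path coupling \cite{BD}, and our one-step upper estimate has a counterpart for finite chains in \cite[Lemma~2]{Salez}. The weighted norm and the rates are those of \cite{Source}. What this note adds is the observation that these tools yield the entire countable, inhomogeneous theorem, with both lower bounds, in one computation.

Section~2 fixes the notation and Section~3 contains the proof. Section~4 lists the rates for the four classes of queues, and Section~5 comments on the argument.

\section{System description and definitions}

Let $\{X(t),\ t\ge0\}$ be a Markov chain on $\mathcal X$ with intensity matrix $Q(t)=(q_{ij}(t))$. The entries are measurable in $t$ and satisfy
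\begin{equation}\label{Q}
q_{ij}(t)\ge0\quad(i\ne j),\qquad \sum_j q_{ij}(t)=0,\qquad |q_{ii}(t)|\le L<\infty .
\end{equation}
Conditions on $Q(t)$ need hold only for almost all $t$: on an exceptional null set we replace $Q(t)$ by $0$, which changes no integral below.

Write $\|\cdot\|$ for the $l_1$-norm and $\ve_0,\ve_1,\dots$ for the unit vectors. Let $l_1^0$ be the set of vectors in $l_1$ whose coordinates sum to zero. The matrix $A(t)=Q^T(t)$ maps $l_1$ into $l_1^0$, and $\|A(t)\|\le2L$. The distribution $\vp(t)$ of $X(t)$ obeys the forward Kolmogorov system
\begin{equation}\label{Kolm}
\vp(t)=\vp(s)+\int_s^tA(u)\vp(u)\,du ,
\end{equation}
where vectors are integrated coordinatewise. The chain is \emph{weakly ergodic} if $\|\vp^*(t)-\vp^{**}(t)\|\to0$ as $t\to\infty$, whatever the initial distributions $\vp^*(0)$ and $\vp^{**}(0)$. We denote by $\vp^{(i)}(t)$ the distribution of $X(t)$ given $X(0)=i$.

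Fix weights $d_1,d_2,\dots$ with $d=\inf_i d_i>0$, and put $W=\inf_i d_i/i$. In \cite{Source} the weights increase from $d_1=1$, so that $d=1$; the weaker requirement $d>0$ appears in \cite{Z2020}. For $\vx\in l_1$ put
$$
(D\vx)_k=d_k\sum_{j\ge k}x_j\quad(k\ge1),\qquad
\|\vx\|_{1D}=\|D\vx\|,\qquad \|\vx\|_{1E}=\sum_{k\ge1}k|x_k| .
$$
The last two quantities may equal $+\infty$. Neither involves $x_0$, so it does not matter whether that coordinate is deleted, as it is in \cite{Source}.

Define the matrix $B^*(t)=(b^*_{ki}(t))_{k,i\ge1}$ by
\begin{equation}\label{B}
b^*_{ki}(t)=\frac{d_k}{d_i}\sum_{j\ge k}\bigl(q_{ij}(t)-q_{i-1,j}(t)\bigr).
\end{equation}
This is the matrix $DB(t)D^{-1}$ of \cite{Source}. Indeed, the $i$th column of $B$ there is $(q_{ij}-q_{0j})_{j\ge1}$, and multiplying by $D^{-1}$ on the right subtracts the preceding column, if any, and divides by $d_i$. The first hypothesis of the theorem is
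\begin{equation}\label{mono}
b^*_{ki}(t)\ge0\qquad(k\ne i,\ t\ge0),
\end{equation}
which is the usual infinitesimal condition for stochastic monotonicity. Put\footnote{The displayed definitions of $\alpha_i$ and $\chi_i$ in Section~3 of \cite{Source} have their signs reversed. This is a misprint: the signs above are those used in Sections~1 and~4 of that paper.}
$$
\alpha_i(t)=-\sum_{k\ge1}b^*_{ki}(t),\qquad \chi_i(t)=\sum_{k\ge1}|b^*_{ki}(t)|,
$$
$$
\alpha(t)=\inf_i\alpha_i(t),\qquad\beta(t)=\sup_i\alpha_i(t),\qquad\chi(t)=\sup_i\chi_i(t).
$$
The second hypothesis is
\begin{equation}\label{div}
\int_0^\infty\alpha(t)\,dt=+\infty .
\end{equation}

\section{Main results}

Assume \eqref{mono} and \eqref{div}. Since the rows of $Q$ sum to zero,
$$
b^*_{ii}=-\sum_{j<i}q_{ij}-\sum_{j\ge i}q_{i-1,j}\in[-2L,0].
$$
Thus \emph{$B^*+2LI$ is a non-negative matrix with column sums $2L-\alpha_i$}. In particular, $\alpha\le\beta\le2L$ and $0\le\chi\le4L-\alpha$. A function bounded above can satisfy \eqref{div} only if it is locally integrable. So $\alpha$, $\beta$ and $\chi$ are locally integrable, and we may take them to be finite everywhere. Put
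$$
M(t)=A(t)+2LI .
$$

\medskip\noindent\emph{Step 1: one factor.}
Fix a time and omit it from the notation. Let $\vx\in l_1^0$ with $\|\vx\|_{1D}<\infty$, and let $\vv=D\vx$. A vector with zero sum is recovered from its tail sums $v_i/d_i$ by taking differences:
\begin{equation}\label{expand}
\vx=\sum_{i\ge1}v_i\,\frac{\ve_i-\ve_{i-1}}{d_i}.
\end{equation}
We have $\|\ve_i-\ve_{i-1}\|=2$ and $\|\ve_i-\ve_{i-1}\|_{1E}=2i-1$. Hence the series converges absolutely in $l_1$, and
\begin{equation}\label{compare}
\|\vx\|\le\frac2d\,\|\vx\|_{1D},\qquad
\|\vx\|_{1E}\le\frac2W\,\|\vx\|_{1D}\quad\text{if }W>0.
\end{equation}
The functional $\vx\mapsto(DA\vx)_k$ is bounded on $l_1$, and by \eqref{B} its value at $(\ve_i-\ve_{i-1})/d_i$ is $b^*_{ki}$. Applying it to \eqref{expand} gives $DA\vx=B^*\vv$, and therefore $DM\vx=(B^*+2LI)\vv$. Summing along the columns of these two matrices, we get
\begin{equation}\label{one}
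\|A\vx\|_{1D}\le\chi\,\|\vx\|_{1D},\qquad
\|M\vx\|_{1D}\le(2L-\alpha)\|\vx\|_{1D}.
\end{equation}
If $\vv\ge{\bf 0}$, nothing cancels in $(B^*+2LI)\vv$, and its norm equals $\sum_i(2L-\alpha_i)v_i$. Thus
\begin{equation}\label{onepos}
D\vx\ge{\bf 0}\quad\Longrightarrow\quad DM\vx\ge{\bf 0}\ \text{ and }\
\|M\vx\|_{1D}\ge(2L-\beta)\|\vx\|_{1D}.
\end{equation}
The vectors $A\vx$ and $M\vx$ again lie in $l_1^0$ and have finite weighted norm, and the factors $\chi$, $2L-\alpha$, $2L-\beta$ are non-negative. So \eqref{one} and \eqref{onepos} can be iterated, with a different time in each factor.

\medskip\noindent\emph{Step 2: the series.}
Let $s\le t$, and let $\vx(u)=\vp^*(u)-\vp^{**}(u)$ be the difference of two distributions of the chain, started at time $s$. By \eqref{Kolm}, the functions $\vy(u)=e^{2L(u-s)}\vx(u)$ and $\vx(u)$ satisfy, for $s\le r\le t$,
$$
\vy(r)=\vx(s)+\int_s^rM(u)\vy(u)\,du,\qquad
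\vx(r)=\vx(t)-\int_r^tA(u)\vx(u)\,du .
$$
Substitute each equation repeatedly into itself. With the notation $\Delta_n=\{s<u_1<\dots<u_n<t\}$, this gives
\begin{align}
e^{2L(t-s)}\vx(t)&=\sum_{n\ge0}\int_{\Delta_n}M(u_n)\cdots M(u_1)\,\vx(s)\,du,\label{forward}\\
\vx(s)&=\sum_{n\ge0}(-1)^n\int_{\Delta_n}A(u_1)\cdots A(u_n)\,\vx(t)\,du,\label{backward}
\end{align}
where the terms with $n=0$ are $\vx(s)$ and $\vx(t)$ respectively. Both identities hold in $l_1$: since $\|A\|,\|M\|\le2L$, the $n$th remainders have norm $O\bigl((2L(t-s))^n/n!\bigr)$. For an integrable scalar function $m$, symmetry in $u_1,\dots,u_n$ gives
\begin{equation}\label{scalar}
\sum_{n\ge0}\int_{\Delta_n}m(u_1)\cdots m(u_n)\,du
=\sum_{n\ge0}\frac1{n!}\Bigl(\int_s^tm\Bigr)^n=e^{\int_s^tm}.
\end{equation}

Each coordinate of $D$ is a bounded functional on $l_1$, so $D$ passes through the sums and integrals in \eqref{forward} and \eqref{backward}. By Tonelli's theorem, the weighted norm of either right-hand side is at most the sum of the integrals of the weighted norms. Equality holds when $D$ maps every integrand to a non-negative vector. Now \eqref{one} and \eqref{scalar} yield
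\begin{align}
e^{2L(t-s)}\|\vx(t)\|_{1D}&\le e^{\int_s^t(2L-\alpha)}\,\|\vx(s)\|_{1D},\label{a}\\
\|\vx(s)\|_{1D}&\le e^{\int_s^t\chi}\,\|\vx(t)\|_{1D};\label{c}
\end{align}
each of these is trivial if its right-hand side is infinite. If $D\vx(s)\ge{\bf 0}$ and $\|\vx(s)\|_{1D}<\infty$, then \eqref{onepos} puts \eqref{forward} in the case of equality and gives
\begin{equation}\label{b}
e^{2L(t-s)}\|\vx(t)\|_{1D}\ge e^{\int_s^t(2L-\beta)}\,\|\vx(s)\|_{1D}.
\end{equation}
If $\|\vx(s)\|_{1D}=\infty$, then \eqref{b} follows from \eqref{c}. We have arrived at the theorem of \cite{Source}.

\begin{theorem}\label{main}
Let the intensities satisfy \eqref{Q}, let $d=\inf_id_i>0$, and assume \eqref{mono} and \eqref{div}. Then the chain is weakly ergodic. For all $0\le s\le t$ and all initial distributions $\vp^*(s)$, $\vp^{**}(s)$, the difference $\vx=\vp^*-\vp^{**}$ satisfies
\begin{gather}
e^{-\int_s^t\chi(u)du}\|\vx(s)\|_{1D}\le\|\vx(t)\|_{1D}\le e^{-\int_s^t\alpha(u)du}\|\vx(s)\|_{1D},\label{t1}\\
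\|\vx(t)\|\le\frac2d\,e^{-\int_s^t\alpha(u)du}\|\vx(s)\|_{1D},\label{t2}\\
\|\vx(t)\|_{1E}\le\frac2W\,e^{-\int_s^t\alpha(u)du}\|\vx(s)\|_{1D}\qquad\text{if }W>0.\label{t3}
\end{gather}
If $D\vx(s)\ge{\bf 0}$, then also
\begin{equation}\label{t4}
\|\vx(t)\|_{1D}\ge e^{-\int_s^t\beta(u)du}\|\vx(s)\|_{1D}.
\end{equation}
\end{theorem}

\begin{proof}
The bounds \eqref{t1} and \eqref{t4} restate \eqref{a}--\eqref{b}, and then \eqref{compare} gives \eqref{t2} and \eqref{t3}. Since $\|\ve_i-\ve_j\|_{1D}$ is finite, \eqref{t2} and \eqref{div} show that $\|\vp^{(i)}(t)-\vp^{(j)}(t)\|\to0$ for all $i,j$. These norms are at most $2$, so by dominated convergence
\[
\|\vp^*(t)-\vp^{**}(t)\|\le\sum_{i,j}p_i^*(0)\,p_j^{**}(0)\,\|\vp^{(i)}(t)-\vp^{(j)}(t)\|\longrightarrow0 .\qedhere
\]
\end{proof}

For the weights of \cite{Source}, the constant in \eqref{t2} is $2$ in place of $4$. That paper also has the standing assumption that $A(t)\ve_0$ is locally integrable in the weighted norm. We have not used it so far. It enters in the homogeneous case \cite[Theorem~2]{Source}, where it provides a stationary distribution.

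\begin{corollary}
Under the assumptions of Theorem~\ref{main}, let $Q$ be constant, so that $\alpha>0$, and let $F=\|A\ve_0\|_{1D}<\infty$. Then there is a stationary distribution $\pi$ to which $\vp(t)$ converges in $l_1$ for every $\vp(0)$, and
$$
\|\vp^{(i)}(t)-\pi\|\le\frac2d\Bigl(d_1+\dots+d_i+\frac F\alpha\Bigr)e^{-\alpha t},\qquad i\ge0 .
$$
\end{corollary}

\begin{proof}
The derivative of $\vp^{(0)}(t)=e^{tA}\ve_0$ is $e^{tA}A\ve_0$. Like every vector of $l_1^0$, the vector $A\ve_0$ is a multiple of a difference of two distributions. So \eqref{t2} bounds the norm of this derivative by $(2F/d)e^{-\alpha t}$. Hence $\vp^{(0)}(t)$ tends to a distribution $\pi$ with $A\pi={\bf 0}$, and $\|\vp^{(0)}(t)-\pi\|\le\frac{2F}{d\alpha}e^{-\alpha t}$. It remains to apply \eqref{t2} with $\|\ve_i-\ve_0\|_{1D}=d_1+\dots+d_i$, and to use weak ergodicity.
\end{proof}

\section{Convergence bounds}

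The rates for classes I--IV can be read off from \eqref{B}; the resulting matrices are known, see \cite[Section~2]{Z2020}. Formula \eqref{B} is linear in $Q$, so arrivals and services contribute separately to $B^*$ and to $\alpha_i$. We omit $t$ and list only the non-zero contributions.

\subsection{Arrivals}

Single arrivals, $q_{i,i+1}=\lambda_i$ (classes I and III), contribute
$$
b^*_{ii}=-\lambda_{i-1},\qquad b^*_{i+1,i}=\frac{d_{i+1}}{d_i}\lambda_i,\qquad
\alpha_i=\lambda_{i-1}-\frac{d_{i+1}}{d_i}\lambda_i .
$$
Batch arrivals, $q_{i,i+m}=\lambda_m$ for $m\ge1$ (classes II and IV), contribute
$$
b^*_{ii}=-\sum_{m\ge1}\lambda_m,\qquad b^*_{i+m,i}=\frac{d_{i+m}}{d_i}\lambda_m,\qquad
\alpha_i=\sum_{m\ge1}\Bigl(1-\frac{d_{i+m}}{d_i}\Bigr)\lambda_m .
$$

\subsection{Services}

Single services, $q_{i,i-1}=\mu_i$ (classes I and II), contribute
$$
b^*_{ii}=-\mu_i,\qquad b^*_{i-1,i}=\frac{d_{i-1}}{d_i}\mu_{i-1},\qquad
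\alpha_i=\mu_i-\frac{d_{i-1}}{d_i}\mu_{i-1},
$$
where the terms with index $i-1$ are absent for $i=1$. Batch services, $q_{i,i-m}=\mu_m$ for $1\le m\le i$ (classes III and IV), contribute
$$
b^*_{ii}=-\sum_{m=1}^i\mu_m,\qquad b^*_{ki}=\frac{d_k}{d_i}(\mu_{i-k}-\mu_i)\quad(1\le k<i),
$$
$$
\alpha_i=\sum_{m=1}^i\mu_m-\sum_{k=1}^{i-1}\frac{d_k}{d_i}(\mu_{i-k}-\mu_i).
$$
(For class III, the first sum is printed as $\mu_i$ in \cite[Section~4.2]{Source}.)

Thus \eqref{mono} always holds in classes I and II, and it holds in classes III and IV when $\mu_m(t)$ is non-increasing in $m$. In these cases $\chi_i=2|b^*_{ii}|-\alpha_i$, and Theorem~\ref{main} applies whenever \eqref{Q} and \eqref{div} hold.

\section{Conclusion}

The logarithmic norm can be avoided because the diagonal of $B^*$ is bounded. After the shift by $2L$, the relevant quantity is the ordinary norm $\|B^*+2LI\|=2L-\alpha$, and the triangle inequality suffices.

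The computation has a probabilistic reading. The chain moves at the points $u$ of a Poisson process of rate $2L$, with transition matrix $I+Q(u)/(2L)$. Each move preserves the stochastic order of two distributions, and multiplies the weighted distance between ordered distributions by a factor between $1-\beta(u)/(2L)$ and $1-\alpha(u)/(2L)$. The Poisson averages of the products of these factors are $e^{-\int\beta}$ and $e^{-\int\alpha}$.

The constant $L$ is used both in the shift and in the convergence of the series. Chains with unbounded intensities lie outside the theorem of \cite{Source}, and would require a further argument here as well.

\end{document}
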